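# Sharp mixing thresholds for cross-validated Dirichlet kernel density estimators on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much serial dependence a data-driven Dirichlet kernel density estimator can tolerate while matching the best bandwidth in integrated squared error. Consider stationary sequences without ties on the $d$-dimensional simplex, with a nonuniform marginal density in $L^p$, $2<p\le\infty$, and strong mixing coefficients of order $k^{-\nu}$. We prove that leave-one-out least-squares cross-validation is asymptotically optimal for all such sequences if and only if $\nu>2(p-1)/(p-2)$. This threshold is produced by the boundary of the simplex. We also find the threshold that governs the existence of any optimal selector. The two coincide exactly when $d\le 2p/(p-2)$, and in higher dimensions $h$-block cross-validation fills the gap between them. For bounded densities, the thresholds are $2$ and $\min(2,4/d)$.

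## 1. Introduction

Kernel estimators for compositional data must respect the boundary of the simplex. The Dirichlet kernel of Aitchison and Lauder (1985), which reduces to the beta kernel of Chen (1999) in dimension one, does so by changing shape with the estimation point. Its asymptotic theory for independent and identically distributed (iid) data is due to Ouimet and Tolosana-Delgado (2022) and Bertin et al. (2023). Both papers leave data-driven bandwidths for future work.

Daayeb, Khardani and Ouimet (2025) studied this estimator for strongly mixing sequences. Their theorems concern a fixed point and a deterministic bandwidth. Their application, however, selects the bandwidth by leave-one-out least-squares cross-validation (Rudemo, 1982; Bowman, 1984), so each observation is validated against its own neighbors in time. In related work on Wishart kernels, Belzile et al. (2025) remove those neighbors. It is natural to ask when either procedure works and when the choice between them matters.

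For iid data and convolution kernels, Hall (1983) and Stone (1984) showed that cross-validation is asymptotically optimal. Stone's theorem covers all bandwidths and all bounded densities. Under strong mixing, the closest result is that of Hart and Vieu (1990), who proved the optimality of leave-one-out and $h$-block cross-validation for convolution kernels, smooth densities and a prescribed range of bandwidths. Hall, Lahiri and Truong (1995) and Claeskens and Hall (2002) studied functions of Gaussian processes. Lerasle (2011) obtained sharp oracle inequalities for projection estimators under absolute regularity with exponent larger than $3$. For asymmetric kernels, Bouezmarni and Rombouts (2010) treated products of univariate kernels with iid data. To our knowledge, no optimality theorem is available for the Dirichlet kernel when $d\ge2$, even for iid data, and none of these works identifies the weakest admissible mixing rate.

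The present paper answers both questions. It proves an analog of Stone's theorem with no smoothness assumption and no bound on joint densities, and it finds the critical mixing exponent for each target density. It then shows that removing neighbors lowers the critical exponent in high dimension, to the smallest value that any method can achieve, and that no method lowers it in low dimension.

The comparison of the criterion with the loss follows Stone (1984). The quantile integral in Theorem 3 and the use of long runs in counterexamples come from central limit theory (Doukhan, Massart and Rio, 1994). Two further devices drive the proofs. The asymmetric kernel is written as an inner product of localized functions, and distant blocks of observations are shown to be nearly orthogonal through a self-normalized argument that needs neither fourth moments nor coupling.

Section 2 sets the notation, Section 3 states the results, and Section 4 discusses them. The proofs are in Section 5, and the supporting lemmas are in Section 6.

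## 2. Definitions and notations

Let $\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\}$, put $s_{d+1}=1-\|s\|_1$, and call $s_1,\dots,s_{d+1}$ the coordinates of $s$. Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mathcal S_d)$.

Throughout, $(X_i)_{i\in\mathbb Z}$ is a strictly stationary $\mathcal S_d$-valued sequence with marginal density $f$ and strong mixing coefficients
$$\alpha(k)=\sup\{|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|:A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.$$
For a bandwidth $b\in(0,1]$, the Dirichlet kernel and estimator are
$$\kappa_{s,b}(x)=\Gamma(1/b+d+1)\prod_{i=1}^{d+1}\frac{x_i^{s_i/b}}{\Gamma(s_i/b+1)},\qquad \hat f_{n,b}(s)=\frac1n\sum_{i=1}^n\kappa_{s,b}(X_i).$$
The loss is $\mathrm{ISE}(b)=\|\hat f_{n,b}-f\|^2$. The $h$-block criterion is
$$\mathrm{CV}_h(b)=\|\hat f_{n,b}\|^2-\frac2n\sum_{i=1}^n\frac1{n_i}\sum_{j\in[n]:\,|j-i|>h}\kappa_{X_i,b}(X_j),$$
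where $n_i$ is the number of terms in the inner sum. Leave-one-out cross-validation corresponds to $h=0$.

Let $\hat b_0$ minimize $\mathrm{CV}_0$ over all of $(0,1]$. A minimizer exists almost surely when there are no ties, since the criterion then tends to $+\infty$ as $b\to0$. For $h\ge1$, let $\hat b_h$ minimize $\mathrm{CV}_h$ over $[n^{-5},1]$. A selector $\hat b$ is *asymptotically optimal* if $\mathrm{ISE}(\hat b)/\inf_{0<b\le1}\mathrm{ISE}(b)\to1$ in probability.

The boundary enters through the function
$$\psi(s)=(4\pi)^{-d/2}\prod_{i=1}^{d+1}s_i^{-1/2}$$
and the upper quantile function $Q(u)=\inf\{t:\mathsf P(\psi(X_0)>t)\le u\}$. For $p\in(2,\infty]$, let $1/p+1/q=1$ and define
$$\nu_0=\frac{2(p-1)}{p-2}=\frac1{1-q/2},\qquad \frac1{\nu_1}=\max\Big\{\frac1{\nu_0},\ \frac{d+4}{2\nu_0}-1\Big\},$$
with $\nu_0=2$ when $p=\infty$.

The notation $u\ll v$ means $u=O(v)$, and $u\asymp v$ means $u\ll v\ll u$. Implied constants and the generic positive constants $C$ and $\delta$ never depend on $n$ or on the bandwidth. An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-\delta})$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

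## 3. Optimality properties

The results use the following assumptions.

- **A1.** The density $f$ is square integrable and is not the uniform density.
- **A2.** For some $\nu>0$, $\alpha(k)\ll k^{-\nu}$.
- **A3.** For every $k\ge1$, $\mathsf P(X_0=X_k)=0$.
- **A4.** For some $r>1$ with $\nu(1-1/r)>1$, $\mathsf E\{\psi(X_0)^r\}<\infty$.

**Remark 1.** The uniform density is excluded because it is reproduced exactly as $b\to\infty$. Assumption A3 rules out ties, which are a known obstacle to leave-one-out cross-validation (Silverman, 1986). Assumption A4 holds if $f\in L^p$ and $\nu>\nu_0$. For a stationary sequence with a nonuniform density, the assumptions of Theorem 1 of Daayeb et al. (2025) therefore imply A1–A4.

We begin with the two positive results.

**Theorem 1 (Leave-one-out cross-validation).** *Suppose that A1–A4 hold, and let*
$$R_n(b)=\|\mathsf E\hat f_{n,b}-f\|^2+n^{-1}b^{-d/2}\,\mathsf E\psi(X_0).$$
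*Then, almost surely,*
$$\frac{\mathrm{ISE}(\hat b_0)}{\inf_{0<b\le1}\mathrm{ISE}(b)}\to1,\qquad \frac{\mathrm{ISE}(\hat b_0)}{\inf_{0<b\le1}R_n(b)}\to1.$$

**Theorem 2 ($h$-block cross-validation).** *Suppose that A1 and A2 hold and that $f\in L^p$ for some $p\in(2,\infty]$. If $h\asymp n^\eta$ with*
$$\frac1{\nu+1}<\eta<1-\frac{2\nu_0}{d+4},$$
*then $\hat b_h$ is asymptotically optimal.*

The next two results show that these conditions are sharp.

**Theorem 3 (Failure of leave-one-out cross-validation).** *Let $f\in L^2$ be a density with $\int\psi f<\infty$, and let $\nu>0$ satisfy $\int_0^1u^{-1/\nu}Q(u)\,\mathrm du=\infty$. There is a stationary sequence with marginal density $f$, satisfying A2 and having absolutely continuous finite-dimensional distributions, for which, almost surely,*
$$\mathrm{ISE}(\hat b_0)\to\infty\qquad\text{and}\qquad\inf_{0<b\le1}\mathrm{ISE}(b)\to0.$$

Let $\mathcal P(p,\nu)$ be the class of stationary sequences that satisfy A1–A3 and have $f\in L^p$.

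**Theorem 4 (Failure of every method).** *Let $p\in(2,\infty]$, $0<\nu<\nu_1$ and $M\ge1$. For any estimators $\tilde f_n$ based on $X_1,\dots,X_n$, there is a sequence in $\mathcal P(p,\nu)$ for which*
$$\limsup_{n\to\infty}\mathsf P\Big\{\|\tilde f_n-f\|^2\ge M\inf_{0<b\le1}\mathrm{ISE}(b)\Big\}>0.$$

Together, the four theorems give the main conclusion.

**Corollary 1 (The two thresholds).** *Let $p\in(2,\infty]$.*

*(i) Leave-one-out cross-validation is asymptotically optimal throughout $\mathcal P(p,\nu)$ if and only if $\nu>\nu_0$.*

*(ii) If $\nu>\nu_1$, then $\hat b_0$ or a suitable $\hat b_h$ is asymptotically optimal throughout $\mathcal P(p,\nu)$. If $\nu<\nu_1$, then no selector is.*

*(iii) One has $\nu_1<\nu_0$ if and only if $d>2p/(p-2)$.*

**Remark 2.** Theorems 1 and 3 also give the critical exponent for each individual density satisfying A1. Suppose that $r^*=\sup\{r:\int\psi^rf<\infty\}>1$. Then A4 holds when $\nu>r^*/(r^*-1)$. Conversely, if the integral in Theorem 3 is finite, then $\nu>1$ and $Q(u)\ll u^{1/\nu-1}$, which forces $\nu\ge r^*/(r^*-1)$. The critical exponent is therefore $r^*/(r^*-1)$. It equals $1$ for densities supported away from the boundary, and $2$ for densities bounded above and away from zero.

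## 4. Discussion

The leave-one-out threshold has a simple interpretation. A run of $L$ nearly equal observations at $x$ adds about $L^2\psi(x)$ to the off-diagonal part of the criterion, on a scale where the diagonal part has order $n$. A sample can contain runs of length $n^{1/(\nu+1)}$. Where $\psi$ is bounded, such runs are harmless as soon as $\nu>1$. Near the boundary $\psi$ is large, and faster mixing is required.

Removing neighbors eliminates this effect, but a second obstacle remains. A single observed run cannot reveal how often such runs occur, so it leaves part of $f$ undetermined. The exponent $\nu_1$ marks the point at which this uncertainty becomes smaller than the loss of the best bandwidth.

For bounded densities, $\nu_0=2$ and $\nu_1=\min(2,4/d)$. For the three-part compositions analyzed by Daayeb et al. (2025), no method has a lower threshold than leave-one-out cross-validation. For five-part compositions, $h$-block cross-validation lowers the threshold from $2$ to $1$. With six or more parts, it remains optimal for some nonsummable mixing rates.

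Several questions remain open. Corollary 1(ii) does not decide the case $\nu=\nu_1$, and Theorem 2 gives convergence in probability only. The sequences in Theorems 3 and 4 are not required to have uniformly $L^p$-bounded joint densities, and such a restriction may lower both thresholds. Finally, the results concern the exact criteria, not their Monte Carlo approximations.

## 5. Proofs

### 5.1. Preliminaries

We use the following published results.

**(C1)** (Dehling and Philipp, 1982, Lemma 2.2.) If $\xi,\xi'$ take values in a separable Hilbert space and generate $\sigma$-fields with mixing coefficient $\alpha$, then, for $1<r\le\infty$,
$$|\mathsf E\langle\xi,\xi'\rangle-\langle\mathsf E\xi,\mathsf E\xi'\rangle|\le15\,\alpha^{1-1/r}\|\xi\|_{L^{2r}(\mathsf P)}\|\xi'\|_{L^{2r}(\mathsf P)}.$$

**(C2)** (Volkonskii and Rozanov, 1959, Lemma 1.1.) If complex variables $Z_1,\dots,Z_N$, bounded by $1$, depend on successive time intervals separated by at least $l$, then $|\mathsf E\prod Z_a-\prod\mathsf EZ_a|\le16N\alpha(l)$.

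**(C3)** (Shao and Yu, 1996, Theorem 4.1.) Under A2, if $1<t<r$ and $\nu>tr/(r-t)$, then $\mathsf E|\sum_{i\le k}y(X_i)|^{2t}\ll k^t\|y(X_0)\|_{L^{2r}(\mathsf P)}^{2t}$, uniformly over centered real functions $y$.

**(C4)** (Hara and Hino, 2010.) For $a\in(0,1]$, $k\ge1$ and $x,y\ge0$, one has $a\sum_{j=0}^k\binom{ak}{aj}x^{aj}y^{a(k-j)}\le(x+y)^{ak}$, with binomial coefficients defined through the gamma function.

Write $m=1/b$ and index all quantities by $m\ge1$. Thus $\kappa_m(s,x)=\kappa_{s,1/m}(x)$ and $\mathrm{CV}_h(m)=\|\hat f_m\|^2-2\mathcal T_h(m)$. A kernel $\phi(s,x)$ is identified with the $L^2$-valued map $\phi(x)=\phi(\cdot,x)$, and we put $\bar\phi=n^{-1}\sum_{i\le n}\{\phi(X_i)-\mathsf E\phi(X_0)\}$. Define
$$K_mu(s)=\int\kappa_m(s,x)u(x)\,\mathrm dx,\qquad B(m)=\|K_mf-f\|^2,\qquad \ell_m(x,y)=\langle\kappa_m(x),\kappa_m(y)\rangle,$$
$$\Lambda(m)=\frac1n\sum_{i=1}^nK_mf(X_i)-\langle K_mf,f\rangle .$$
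Let $\rho(s,x)^2=\sum_{i\le d+1}(\sqrt{s_i}-\sqrt{x_i})^2$ and, for $\mu\ge1$,
$$w_\mu(x)=\mu^{d/2}\prod_{i=1}^{d+1}(x_i+1/\mu)^{-1/2},\qquad G_\mu(x,y)=\sqrt{w_\mu(x)w_\mu(y)}\;e^{-\mu\rho^2(x,y)/8}.$$
A kernel is *$\mu$-localized* if $|\phi(s,x)|\le w_\mu(x)e^{-\mu\rho^2(s,x)/2}$.

An *$l$-partition* divides $[n]$ into consecutive blocks $I_1,\dots,I_N$ with lengths between $l$ and $2l$. Its centered block sums are $\xi_a(\phi)=n^{-1}\sum_{i\in I_a}\{\phi(X_i)-\mathsf E\phi(X_0)\}$.

*Three almost sure facts.* In all four theorems, $f\in L^2$ and $\mathsf E\psi(X_0)<\infty$. Almost surely, for large $n$ and all $m\ge1$,
$$\frac1n\sum_{i=1}^n\psi(X_i)\ll1,\qquad \min_{i\le n,\,j\le d+1}X_{i,j}\ge n^{-5},\qquad \frac1{n^2}\sum_{i=1}^n\ell_m(X_i,X_i)\gg\frac{m^{d/2}}n.\tag{1}$$
The first and third facts follow from the ergodic theorem, since $\ell_m(x,x)\gg m^{d/2}$ on compact subsets of the interior by Lemma 1(c). The second follows from the Borel–Cantelli lemma, since $\mathsf P(X_{0,j}<t)\ll\|f\|t^{1/2}$. As $\ell_m\ge0$, the third fact gives
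$$\|\hat f_m\|^2\gg m^{d/2}/n,\qquad \inf_{m\ge n^5}\mathrm{ISE}(m)\to\infty.\tag{2}$$

*Reduction to finitely many kernels.* Let $n'$ be the largest power of $2$ not exceeding $n$, and put $J=\lceil\log^2n'\rceil$. Each $m\in[1,n^5]$ lies in $[\mu,7\mu/6)$ for one power $\mu$ of $7/6$. Lemma 2 provides a family $\mathcal F_\mu=\{e_\mu,\phi_{\mu,0},\dots,\phi_{\mu,J}\}$ whose members are $\mu$-localized after division by $CJ^{2d}$. With $z=3(m/\mu-1)\in[0,1/2]$, it satisfies
$$\kappa_m\approx\sum_{j=0}^Jz^j\phi_{\mu,j},\qquad \kappa_{m'}(x,y)\approx\langle e_\mu(x),\kappa_{m'}(y)\rangle\quad(1\le m'\le m).\tag{3}$$
The errors are bounded by a negligible multiple of $\psi(y)$, or are uniformly negligible. By (1), they remain negligible after averaging. By Lemma 4, negligible quantities are $o\{B(m)\}$.

Let $\Pi$ be the orthogonal projection onto the span of $f$ and all the $\mathsf E\phi_{\mu,j}(X_0)$ with $\mu\le(2n')^5$ and $j\le J$. This space has dimension $O(\log^3n)$, and it is at negligible distance from every $K_mf$ with $m\le n^5$.

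*The common final step.* The following statements are uniform in $m,m'\in[1,n^5]$. Suppose that a function $R\ge B$ satisfies
$$\|\Pi\bar\kappa_m\|^2+\|\Pi\bar e_\mu\|^2=o\{R(m)\}.\tag{4}$$
We have $\hat f_m-f=\bar\kappa_m+K_mf-f$. For $m'\le m$, (3) gives $\Lambda(m)-\Lambda(m')\approx\langle\bar e_\mu,K_mf-K_{m'}f\rangle$. The norms of $\bar\kappa_m$ and $\bar e_\mu$ are at most $n^C$, so the Cauchy–Schwarz inequality yields
$$\mathrm{ISE}(m)=\|\bar\kappa_m\|^2+B(m)+o\{R(m)\},\qquad\Lambda(m)-\Lambda(m')=o\{R(m)+R(m')\}.\tag{5}$$
Suppose also that $R\ll\mathrm{ISE}$ and
$$\mathcal T_h(m)=\langle\hat f_m,f\rangle+\Lambda(m)+o\{\mathrm{ISE}(m)\}.\tag{6}$$
Then
$$\mathrm{CV}_h(m)-\mathrm{CV}_h(m')=\mathrm{ISE}(m)-\mathrm{ISE}(m')+o\{\mathrm{ISE}(m)+\mathrm{ISE}(m')\}.$$
Taking $m$ and $m'$ to be the two minimizers, and using (2), shows that the minimizer of $\mathrm{CV}_h$ over $[1,n^5]$ is asymptotically optimal. Since $\Lambda(1)$ and $\mathrm{ISE}(1)$ are bounded, (5) and (6) also give
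$$\mathcal T_h(m)=O\{1+\mathrm{ISE}(m)^{1/2}\}+o\{\mathrm{ISE}(m)\}.\tag{7}$$

### 5.2. Proof of Theorem 1

Put $\gamma=1-1/r$, $V=\mathsf E\psi(X_0)$, $R(m)=B(m)+Vm^{d/2}/n$ and $D=\max(m^{d/2},n^{1/6})$. Lemma 4 gives $B(m)\gg m^{-2}$. Hence $D/n\ll R(m)$ for all $m$, and
$$D/n\ll n^{-1/6}R(m)\qquad\text{when }m^{d/2}\le n^{1/6}.\tag{8}$$
Define the symmetric bilinear form
$$\sigma(\phi,\chi)=\sum_{j\in\mathbb Z}\big\{\mathsf E\langle\phi(X_0),\chi(X_j)\rangle-\langle\mathsf E\phi(X_0),\mathsf E\chi(X_0)\rangle\big\}.$$
For $\mu$-localized kernels, (C1) and Lemma 1(b) bound its $j$th term by $C\mu^{d/2}(1+|j|)^{-\nu\gamma}$, which is summable.

Apply Lemma 7, with $n'$ in place of $n$, to the normalized members of each $\mathcal F_\mu$, to their half-sums and half-differences, and to an orthonormal basis of the range of $\Pi$. This involves $O(\log^Cn)$ events. The Borel–Cantelli lemma along powers of $2$, polarization and (3) show that, almost surely and uniformly in $m\in[1,n^5]$, (4) holds and
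$$n\|\bar\kappa_m\|^2=\sigma(\kappa_m,\kappa_m)+o(D),\qquad n\langle\bar e_\mu,\bar\kappa_m\rangle=\sigma(e_\mu,\kappa_m)+o(D).\tag{9}$$

*Step 1: the two series.* We claim that, uniformly for $m^{d/2}\ge n^{1/6}$,
$$\sigma(\kappa_m,\kappa_m)\sim Vm^{d/2},\qquad\sigma(e_\mu,\kappa_m)\sim2^{d/2}Vm^{d/2}.\tag{10}$$
The lags $|j|>m^{d/4}$ contribute $O(J^{2d}m^{d/2}m^{(1-\nu\gamma)d/4})=o(m^{d/2})$. At each remaining lag, the centering term is $O(1)$, and the other term is $\mathsf E\ell_m(X_0,X_j)$ or, by (3), $\mathsf E\kappa_m(X_0,X_j)$ up to a negligible error. Lemma 1(c) and dominated convergence show that the lag $j=0$ gives the right-hand sides of (10).

For $j\ne0$, both expectations are $O(m^{d/2}t_j)$, where $t_j=m^{-d/2}\mathsf EG_m(X_0,X_j)$. The kernel $G_m$ is an inner product of vectors with squared norm $w_m\ll m^{d/2}\psi$, and $\iint G_m(x,y)f(x)f(y)\,\mathrm dx\,\mathrm dy\ll1$. Thus (C1) gives $t_j\ll m^{-d/2}+|j|^{-\nu\gamma}$. By A3 and dominated convergence, $t_j\to0$ for each fixed $j\neq0$. Hence $\sum_{1\le|j|\le m^{d/4}}t_j\to0$, which proves (10).

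Combining (5) and (8)–(10), we obtain $\mathrm{ISE}(m)/R(m)\to1$ uniformly on $[1,n^5]$.

*Step 2: the criterion.* Let
$$H_m(x,y)=\kappa_m(x,y)-K_mf(x)-\langle\kappa_m(y),f\rangle+\langle K_mf,f\rangle$$
and $U(m)=\{n(n-1)\}^{-1}\sum_{i\ne j}H_m(X_i,X_j)$. Then $\mathcal T_0(m)=\langle\hat f_m,f\rangle+\Lambda(m)+U(m)$. By (3),
$$(n-1)U(m)\approx n\langle\bar e_\mu,\bar\kappa_m\rangle-\frac1n\sum_{i=1}^nH_m(X_i,X_i).\tag{11}$$
By Lemma 1(b) and the Cauchy–Schwarz inequality, $H_m(x,x)-\kappa_m(x,x)=O\{m^{d/4}\psi(x)^{1/2}\}$. Therefore $\sup_{m\ge M}|m^{-d/2}H_m(x,x)-2^{d/2}\psi(x)|$ is $O\{\psi(x)\}$ and decreases to $0$ as $M\to\infty$.

The ergodic theorem now shows that the average in (11) is $\{2^{d/2}V+o(1)\}m^{d/2}$, uniformly for $m^{d/2}\ge n^{1/6}$. It cancels the first term, by (9) and (10). For smaller $m$, both terms are $O(J^{2d}D)$ and (8) applies. Thus $U(m)=o\{R(m)\}$, which is (6).

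*Step 3: very small bandwidths.* Let $m_0=n^5$. Since $\mathrm{ISE}(m_0)\asymp m_0^{d/2}/n\to\infty$, (7) gives $\mathcal T_0(m_0)=o(m_0^{d/2}/n)$. When all coordinates of $x$ are at least $1/m_0$, Lemma 1(a) gives
$$m^{-d/2}\kappa_m(x,y)\ll m_0^{-d/2}\kappa_{m_0}(x,y),\qquad m\ge m_0.$$
By (1), $\mathcal T_0(m)=o(m^{d/2}/n)$ uniformly in $m\ge m_0$. By (2), $\mathrm{CV}_0(m)\to\infty$ uniformly on that range. Its minimizer therefore lies in $[1,n^5]$ for large $n$, and Section 5.1 completes the proof. ∎

### 5.3. Proof of Theorem 2

Fix an $l$-partition with $l\asymp n^\eta$, so that $N\asymp n^{1-\eta}$. The conditions on $\eta$ give, for some $\varepsilon>0$,
$$N\alpha(l)\ll n^{-\varepsilon},\qquad N^{-1/\nu_0}\ll n^{-\varepsilon}\tau,\qquad\text{where }\tau=n^{-2/(d+4)-\varepsilon}.$$
Define
$$\zeta_a=\frac1n\sum_{i\in I_a}\kappa_m(X_i),\qquad\mathcal E(m)=\sum_{a=1}^N\|\zeta_a\|^2,\qquad R=B+\mathcal E.$$
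By Lemma 4 and (1), $R(m)\gg m^{-2}+m^{d/2}/n\gg n^{-4/(d+4)}$. Since $\nu_0\ge2$, it follows that
$$\tau^2+1/N\ll n^{-2\varepsilon}R(m).\tag{12}$$
Lemmas 1(b) and 3 bound the uncentered block sums of any $\phi\in\mathcal F_\mu$ by $(\log n)^C\|\zeta_a\|$ in norm. Centering adds at most $(\log n)^C/N$. Hence
$$\sum_a\|\xi_a(\phi)\|^2\ll(\log n)^CR(m),\qquad\phi\in\mathcal F_\mu.\tag{13}$$

*Step 1: distant blocks.* Let $\phi$ be $\mu$-localized, let $\|u\|=1$, and put $t=2/q\in(1,2]$. Hölder's inequality and Lemma 1(b) give
$$\mathsf E|\langle u,\phi(X_0)\rangle|^t\le\|f\|_p\Big(\int\langle u,\phi(x)\rangle^2\,\mathrm dx\Big)^{1/q}\ll1.$$
Thus $\mathsf E|\langle u,\xi_a(\phi)\rangle|^t\ll N^{-t}$. Since $1-1/t=1/\nu_0$, Lemma 5 shows that, for every interval $A\subset[N]$,
$$\mathsf E\min\Big\{1,\tau^{-2}\Big\langle u,\sum_{a\in A}\xi_a(\phi)\Big\rangle^2\Big\}\ll|A|\{(N\tau)^{-t}+\alpha(l)\}\ll n^{-\varepsilon}\frac{|A|}N.$$
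Taking $A=[N]$ and using (12) proves (4) w.h.p. The same bound verifies the hypothesis of Lemma 6. Apply that lemma to the normalized members of each $\mathcal F_\mu$ and to their half-sums and half-differences. By polarization, (3), (12) and (13), w.h.p. and uniformly in $m\in[1,n^5]$,
$$\sum_{|a-a'|\ge2}\langle\xi_a(\phi),\xi_{a'}(\kappa_m)\rangle=o\{R(m)\}\qquad\text{for }\phi\in\{\kappa_m,e_\mu\}.\tag{14}$$

*Step 2: the loss.* We have $\xi_a(\kappa_m)=\zeta_a-(|I_a|/n)K_mf$ and $\langle\zeta_a,\zeta_{a'}\rangle\ge0$. Therefore
$$\sum_{|a-a'|\le1}\langle\xi_a(\kappa_m),\xi_{a'}(\kappa_m)\rangle\ge\mathcal E-\frac CN\sum_a\|\zeta_a\|\ge\frac{\mathcal E}2-\frac CN.$$
With (5), (12) and (14), this gives $\mathrm{ISE}\gg R$.

*Step 3: the criterion.* Let $\mathcal T^{(l)}(m)$ be the sum of $n^{-2}\kappa_m(X_i,X_j)$ over $i\in I_a$ and $j\in I_{a'}$ with $|a-a'|\ge2$. Use (3) to write each summand as an inner product, and center both factors. This gives
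$$\mathcal T^{(l)}(m)\approx\sum_{|a-a'|\ge2}\langle\xi_a(e_\mu),\xi_{a'}(\kappa_m)\rangle+\Lambda(m)+\langle\hat f_m,f\rangle-\Delta,$$
where $\Delta$ collects the terms involving a mean that come from the pairs with $|a-a'|\le1$. By the Cauchy–Schwarz inequality and (13),
$$|\Delta|\ll(\log n)^C\big\{(R/N)^{1/2}+1/N\big\}=o(R).$$
So $\mathcal T^{(l)}$ satisfies (6), and hence (7).

Finally, the kernel is nonnegative and $n_i=n\{1+O(1/N)\}$. Thus
$$\mathcal T^{(h)}\le\mathcal T_h\le\{1+O(1/N)\}\,\mathcal T^{(\lfloor h/4\rfloor)}.$$
By (7) and (12), $\mathcal T_h$ also satisfies (6). Section 5.1 completes the proof. ∎

### 5.4. A construction for the negative results

Take increasing integers $L_j$ with $L_{j+1}\ge2L_j$, and rates $\lambda_j\le L_j^{-\nu-1}$, for $j\ge1$. Independently for each $j$ and each $i\in\mathbb Z$, an *episode* of type $j$ occupies $\{i,\dots,i+L_j-1\}$ with probability $\lambda_j$. Almost surely, each time belongs to finitely many episodes. It is *ruled* by the one of highest type, with the latest start breaking ties.

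Each episode of type $j$ independently receives a random density with mean $u_j$. Given all these objects, the $X_i$ are independent. Each follows the density of its ruling episode, or a fixed density $u_0$ if there is none.

This sequence is stationary and has absolutely continuous finite-dimensional distributions. Its marginal density is $\sum_{j\ge0}\pi_ju_j$, where $\pi_j\le\lambda_jL_j$ is the probability of being ruled by type $j\ge1$.

Generate $X_i$ from its density with an independent uniform variable attached to time $i$. Deleting all episodes that start at or before time $0$ makes $(X_i)_{i\ge k}$ independent of $(X_i)_{i\le0}$. It changes $(X_i)_{i\ge k}$ only if some episode contains both $0$ and $k$. Hence
$$\alpha(k)\le2\sum_{j:L_j>k}\lambda_jL_j\ll k^{-\nu}.$$

### 5.5. Proof of Theorem 3

Put $\psi_j=Q(2^{-j\nu})$ and $E_j=\{\psi_j<\psi\le\psi_{j+1}\}$. Since $\psi(X_0)$ has no atoms, $p_j=\mathsf P(X_0\in E_j)=(1-2^{-\nu})2^{-j\nu}$. The divergence of the integral implies $\sum_j2^jp_j\psi_j=\infty$.

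In Section 5.4, take $L_j=2^j$, $\lambda_j=2^{-j}p_j/4$ and $u_j=f\mathbf 1_{E_j}/p_j$. Since $\sum_{j\ge1}\pi_ju_j\le f/4$, we can choose $u_0$ so that the marginal density is $f$. Each $E_j$ will be divided into finitely many small cells. An episode of type $j$ selects a cell with probability proportional to its $f$-mass and receives $f$ conditioned on that cell.

Call an episode *clean* if it meets no other episode of the same or higher type. This has probability at least $1-2\sum_j\lambda_jL_j\ge1/2$. Divide the types into consecutive finite sets $\mathcal J_k$ with $\sum_{j\in\mathcal J_k}2^jp_j\psi_j\ge32k$, and let
$$Z_{n,k}=\frac1n\sum_{j\in\mathcal J_k}L_j(L_j-1)\,\psi_j\,\#\{\text{clean episodes of type $j$ contained in }[n]\}.$$
By the ergodic theorem, $Z_{n,k}$ converges almost surely to a limit that is at least $2k$. Choose increasing $n_k$ with $\mathsf P(\inf_{n\ge n_k}Z_{n,k}<k)\le2^{-k}$. None of this depends on the cells.

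We now choose the cells inductively. Suppose that they are fixed for the types in $\mathcal J_1,\dots,\mathcal J_{k-1}$. Call two times *linked* if they are ruled by the same episode and its type lies in $\bigcup_{k'\ge k}\mathcal J_{k'}$. Given the positions of the episodes, the law of an unlinked pair is absolutely continuous and does not depend on the cells still to be chosen.

Hence there are $\rho_k>0$ and a compact set $\mathcal K_k$ in the interior of $\mathcal S_d$ with the following property. With probability at least $1-2^{-k}$, all of $X_1,\dots,X_{n_{k+1}}$ lie in $\mathcal K_k$, and all unlinked pairs among them are at $\rho$-distance at least $\rho_k$.

By Lemma 1, we can choose $m_k\ge n_{k+1}^{14}$ and then $\varepsilon_k\in(0,\varepsilon_{k-1}]$ such that, for $x,y\in\mathcal K_k$ and $m=m_k$,
$$\ell_m(x,y)\le\frac{m^{d/2}}{n_{k+1}}\ \text{ if }\rho(x,y)\ge\rho_k,\qquad \ell_m(x,y)-2\kappa_m(x,y)\le-m^{d/2}\psi(x)\ \text{ if }\rho(x,y)\le\varepsilon_k.$$
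The second choice uses $1-2^{1+d/2}<-1$ and uniform continuity. Give the cells of the types in $\mathcal J_k$ diameter at most $\varepsilon_k$. This completes the induction.

By the Borel–Cantelli lemma and (1), almost surely, for large $k$ and $n_k\le n<n_{k+1}$,
$$\mathrm{CV}_0(m_k)\le\frac1{n^2}\sum_i\ell_{m_k}(X_i,X_i)+\frac1{n^2}\sum_{i\ne j}(\ell_{m_k}-2\kappa_{m_k})(X_i,X_j)\le\frac{m_k^{d/2}}n(C+1-k)\le-n^{6d}.$$
On the other hand, $\mathrm{CV}_0(m)\ge-Cm^d$ by Lemma 1. The minimizer therefore exceeds $n^5$ for large $n$, and (2) gives $\mathrm{ISE}(\hat b_0)\to\infty$.

For fixed $m$, the ergodic theorem in $L^2$ gives $\mathrm{ISE}(m)\to B(m)$ almost surely. Since $B(m)\to0$ by Lemma 4, the infimum of the loss tends to $0$. ∎

### 5.6. Proof of Theorem 4

The condition $\nu<\nu_1$ is equivalent to $\max(\nu q/d,\nu/\nu_0)<2(\nu q+1-\nu)/d$. We can therefore fix $\beta\in(0,\nu q)$ and $\beta'$ with
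$$\max(\beta/d,\ \nu-\beta/2)<\beta'<2(\beta+1-\nu)/d.\tag{15}$$
The lengths $L_k$ will be chosen successively and will increase very quickly. Dropping the index $k$, put
$$n=\lceil L^{\nu+1}\rceil,\qquad v=L^{-\beta},\qquad t=L^{-\beta'},\qquad b_\pm=t^{1\pm\varepsilon},$$
where $\varepsilon>0$ is small and fixed.

*Step 1: the episode densities.* Let $c=1/(16d)$. If $v\le t^{d/2}$, put $\varsigma=cv^{2/d}/t\in[t,c]$ and $\mathcal Z=\{(\sqrt\varsigma,\dots,\sqrt\varsigma)\}$. Otherwise put $\varsigma=c$, and let $\mathcal Z$ consist of $\lceil v/t^{d/2}\rceil$ points of $[\sqrt c,2\sqrt c]^d$ at mutual distance at least $\sqrt{b_-}$. This is possible for small $\varepsilon$ and large $L$. In both cases, $|\mathcal Z|(t\varsigma)^{d/2}\asymp v$.

Fix a smooth nonzero $\chi\ge0$ supported in the ball of radius $1/2$ in $\mathbb R^d$. With $\sqrt x=(\sqrt{x_1},\dots,\sqrt{x_d})$, define the smooth density
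$$u_k(x)\propto\sum_{z\in\mathcal Z}\chi\{(\sqrt x-z)/\sqrt t\}.$$
Then $\|u_k\|^2\asymp\|u_k\|_\infty\asymp1/v$ and $\|u_k\|_p\ll v^{-1/q}$. Its Lipschitz constant with respect to $\rho$ is $O\{1/(v\sqrt t)\}$. Lemma 1 and the separation of $\mathcal Z$ give
$$\|K_{1/b_+}u_k-u_k\|_\infty\ll v^{-1}(b_+/t)^{1/2},\qquad\|K_{1/b_-}u_k\|_\infty\ll v^{-1}(t/b_-)^{d/2}.$$
Both functions have bounded $L^1$ norms, so
$$\|K_{1/b_+}u_k-u_k\|+\|K_{1/b_-}u_k\|=o(\|u_k\|).\tag{16}$$

*Step 2: the sequences.* Let $\vartheta=1/(8\sqrt M)$ and $\theta\in\{\vartheta,1\}^{\mathbb N}$. In Section 5.4, take $u_0$ uniform and $\lambda_k=\theta_k/n_k$. The marginal density $f_\theta$ is in $L^p$ because $\sum_kL_k^{\beta/q-\nu}<\infty$. It is nonuniform because all $u_k$, $k\ge1$, vanish on $\{\|x\|_1>1/2\}$. So the sequence belongs to $\mathcal P(p,\nu)$.

Let $f^{(k)}$ be the marginal density when types above $k$ are deleted. Then
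$$f^{(k)}=f^{(k-1)}+\{1-(1-\lambda_k)^{L_k}\}(u_k-f^{(k-1)}).$$
Put $\omega=(L/n)\|u_k\|\asymp L^{\beta/2-\nu}$. If the $L_k$ grow fast enough, then, uniformly in $\theta$,
$$\|f_\theta-f^{(k-1)}-\theta_k(L/n)u_k\|=o(\omega).\tag{17}$$

Let $\Omega_k$ be the event that exactly one episode of type at least $k$ meets $[n]$, and that it has type $k$ and is contained in $[n]$. Its probability is $\theta_ke^{-\theta_k}+o(1)$, which exceeds $\vartheta/3$ for large $k$. Given $\Omega_k$, the law $\mathsf Q$ of the sample depends only on $\theta_1,\dots,\theta_{k-1}$. Under $\mathsf Q$, an $L_{k-1}$-dependent sequence with density $f^{(k-1)}$ is overwritten on a uniformly placed interval of length $L$ by iid draws from $u_k$.

*Step 3: the best bandwidth.* The density $f^{(k-1)}$ is smooth, so its bias is $O(b)$ (Ouimet and Tolosana-Delgado, 2022, Theorem 1). Conditioning on the interval and using Lemma 1(b), we get
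$$\mathsf E_{\mathsf Q}\big\|\hat f_{n,b}-f^{(k-1)}-(L/n)K_{1/b}u_k\big\|^2\le C_k\Big\{b^2+\frac{b^{-d/2}}n+\frac{L^2}{n^2}+\frac{L(b\varsigma)^{-d/2}}{n^2}\Big\},$$
where $C_k$ depends only on the earlier stages.

At $b=t$, each term in braces is smaller than $\omega^2$ by a positive power of $L$. For the first two terms this is (15). The third is of order $v\omega^2$. The fourth is of order $\omega^2|\mathcal Z|/L$, and $|\mathcal Z|\ll\max(1,L^{1-\nu})$ by (15). Taking $\varepsilon$ small and $L_k$ large makes the right-hand side $o(\omega^2)$ at both $b_+$ and $b_-$.

Use $b_+$ if $\theta_k=1$ and $b_-$ if $\theta_k=\vartheta$. By (16) and (17), in both cases
$$\mathsf Q\Big\{\inf_b\|\hat f_{n,b}-f_\theta\|\le2\vartheta\omega\Big\}\to1.$$

*Step 4: two-point comparison.* If $\theta$ and $\theta'$ differ only in the $k$th coordinate, then (17) gives $\|f_\theta-f_{\theta'}\|\ge\omega/2$ for large $k$. Thus $\tilde f_n$ is at distance at least $\omega/4$ from one of these densities, and $(\omega/4)^2=M(2\vartheta\omega)^2$.

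Let $P_k(\theta)$ be the probability in the statement of the theorem at $n=n_k$. We have shown that $P_k(\theta)+P_k(\theta')\ge\vartheta/4$ for large $k$. Averaging over iid fair choices of the coordinates of $\theta$ gives a mean of at least $\vartheta/8$. By the reverse Fatou lemma, some $\theta$ satisfies $\limsup_kP_k(\theta)\ge\vartheta/8$. ∎

### 5.7. Proof of Corollary 1

If $f\in L^p$, Hölder's inequality gives $\int\psi^rf<\infty$ for all $r<2/q$. So A4 holds when $\nu>\nu_0$, and Theorem 1 applies.

Conversely, take $f(s)\propto s_1^{-1/p}/\log(e/s_1)$, which is nonuniform and in $L^p$. Then $\mathsf P(X_{0,1}<t)\asymp t^{1/q}/\log(1/t)$ as $t\to0$, so $Q(u)\gg\{u\log(1/u)\}^{-q/2}$ for small $u$. The integral in Theorem 3 diverges whenever $1/\nu+q/2\ge1$, that is, whenever $\nu\le\nu_0$. This proves (i).

If $\nu_1<\nu\le\nu_0$, then $1+1/\nu<(d+4)/(2\nu_0)$, so the range of $\eta$ in Theorem 2 is nonempty. Together with (i) and Theorem 4, this proves (ii). Part (iii) follows from $2\nu_0-2=2p/(p-2)$. ∎

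## 6. Technical lemmas

The first lemma collects estimates for the kernel. Write $\mathrm{KL}(s,x)=\sum_{i\le d+1}s_i\log(s_i/x_i)$, and recall that $\mathrm{KL}\ge\rho^2$.

**Lemma 1.** *Let $\mu\ge1$.*

*(a) For complex $m$ with $|m-\mu|\le\mu/3$,*
$$|\kappa_m(s,x)|\asymp w_\mu(s)e^{-\mathrm{Re}(m)\mathrm{KL}(s,x)},$$
*and $\kappa_m/C$ is $\mu$-localized.*

*(b) The kernel $G_\mu$ is positive definite, $\int G_\mu(x,y)\,\mathrm dy\ll1$, and $G_\mu(x,y)\ll w_\mu(x)\ll\min\{\mu^{d/2}\psi(x),\mu^d\}$. If $\phi$ and $\chi$ are $\mu$-localized, then*
$$|\phi(x,y)|+|\langle\phi(x),\chi(y)\rangle|\ll G_\mu(x,y),$$
*and the integral operator with kernel $\phi$ has norm $O(1)$ on $L^2$.*

*(c) As $m\to\infty$, locally uniformly in the interior, $m^{-d/2}\kappa_m(x,x)\to2^{d/2}\psi(x)$ and $m^{-d/2}\ell_m(x,x)\to\psi(x)$.*

*Proof.* Stirling's formula gives $|\Gamma(z+1)|\asymp(1+|z|)^{1/2}|z^ze^{-z}|$ uniformly on $\mathrm{Re}\,z\ge0$. Substitution gives the first claim in (a). The second follows from $\mathrm{Re}(m)\ge2\mu/3$ and
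$$w_\mu(s)\le w_\mu(x)\{1+\sqrt\mu\,\rho(s,x)\}^{d+1}.\tag{18}$$

For (b), positive definiteness is inherited from the Gaussian kernel. The bounds on $w_\mu$ hold because one coordinate of $x$ is at least $1/(d+1)$. The map $s\mapsto(\sqrt{s_i})_{i\le d+1}$ carries $\psi(s)\,\mathrm ds$ to a multiple of surface measure on part of the unit sphere, and $\rho$ is the chordal distance. With (18), this gives, for each $c>0$,
$$\int\{w_\mu(s)+w_\mu(x)\}e^{-c\mu\rho^2(s,x)}\,\mathrm ds\ll1.$$
The remaining claims in (b) follow from this bound, (18), the inequality $\rho^2(s,x)+\rho^2(s,y)\ge\rho^2(x,y)/2$, and Schur's test.

For (c), Stirling's formula gives $m^{-d/2}\kappa_m(s,x)\sim2^{d/2}\psi(s)e^{-m\mathrm{KL}(s,x)}$ locally uniformly in $s$. The Hessian of $\mathrm{KL}(\cdot,x)$ at $x$ has determinant $\prod_{i\le d+1}x_i^{-1}$. Laplace's method, with domination from (a), concludes. ∎

The second lemma gives the two representations in (3).

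**Lemma 2.** *Let $\mu\ge1$ and $J\ge1$.*

*(a) For $|z|\le1/2$, $\kappa_{\mu(1+z/3)}=\sum_{j\ge0}z^j\phi_{\mu,j}$, where each $\phi_{\mu,j}/C$ is real and $\mu$-localized.*

*(b) There is a kernel $e_\mu$ such that $e_\mu/(CJ^{2d})$ is $\mu$-localized and, for $1\le m\le2\mu$,*
$$|\kappa_m(x,y)-\langle e_\mu(x),\kappa_m(y)\rangle|\ll J^{2d}2^{-J}\mu^{d+1}\psi(y).$$

*Proof.* Part (a) follows from Lemma 1(a) and Cauchy's estimates on $|z|=1$.

For (b), permute coordinates so that $x_{d+1}$ is the largest. Put $r_i=\{(x_i+1/\mu)/\mu\}^{1/2}$ for $i\le d$, and let $\varepsilon>0$ be small, depending only on $d$. The box $\prod_{i\le d}[x_i,x_i+\varepsilon r_i]$ lies in $\mathcal S_d$, has volume of order $1/w_\mu(x)$, and has $\rho$-diameter $O(\mu^{-1/2})$.

With Legendre polynomials $P_j$, let $\mathsf p(t)=\sum_{j\le J}(2j+1)(-1)^jP_j(2t-1)$ on $[0,1]$, and $\mathsf p=0$ elsewhere. Then $|\mathsf p|\le(J+1)^2$, and $\int\mathsf p\,u=u(0)$ for polynomials $u$ of degree at most $J$. Define
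$$e_\mu(s,x)=\prod_{i=1}^d\frac1{\varepsilon r_i}\,\mathsf p\Big(\frac{s_i-x_i}{\varepsilon r_i}\Big).$$
This kernel has the stated localization.

Now let $s\in\mathbb C^d$ satisfy $|s_i-x_i|\le2\varepsilon r_i$ for $i\le d$. For small $\varepsilon$, we have $|ms_i-mx_i|\le(mx_i+1)^{1/2}/8$ for all $i\le d+1$. Writing $ms_i=t+\mathrm iu$, we get $t\ge-1/8$ and $u^2\le t+1$. Hence
$$\Big|\frac{\Gamma(t+1)}{\Gamma(t+1+\mathrm iu)}\Big|^2=\prod_{j\ge1}\Big\{1+\frac{u^2}{(t+j)^2}\Big\}\ll1.$$
The quantity $(my_i)^te^{-my_i}/\Gamma(t+1)$ is at most $1$ for $t\ge0$, and at most $y_i^{-1/8}$ for $-1/8\le t<0$. Therefore
$$|\kappa_m(s,y)|=\frac{\Gamma(m+d+1)e^m}{m^m}\prod_{i=1}^{d+1}\Big|\frac{(my_i)^{ms_i}e^{-my_i}}{\Gamma(ms_i+1)}\Big|\ll\mu^{d+1}\psi(y).$$
By Cauchy's estimates, $\kappa_m(\cdot,y)$ is within $O\{2^{-J}\mu^{d+1}\psi(y)\}$, on the box, of its Taylor polynomial at $x$ of degree $J$ in each variable. The kernel $e_\mu(x)$ reproduces the value of this polynomial at $x$, and its $L^1$ norm is $O(J^{2d})$. ∎

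The third lemma shows that, on sums with positive weights, the Dirichlet kernel dominates every localized kernel up to logarithms.

**Lemma 3.** *Let $n\ge3$ and $1\le\mu\le m\le7\mu/6$. If $x^{(1)},\dots,x^{(k)}$ have all coordinates at least $n^{-5}$, then*
$$\sum_{i,j}G_\mu(x^{(i)},x^{(j)})\ll(\log n)^d\sum_{i,j}\ell_m(x^{(i)},x^{(j)}).$$

*Proof.* In square-root coordinates, tile $\mathbb R^{d+1}$ by cubes of diameter $\varepsilon\mu^{-1/2}$, with $\varepsilon$ small. By Schur's test for the Gaussian weights between cubes, the left-hand side is at most a constant times the sum of $\{w_\mu(x^{(i)})w_\mu(x^{(j)})\}^{1/2}$ over pairs in the same cube. By (18), it suffices to prove $\ell_m(x,y)\gg(\log n)^{-d}w_\mu(x)$ for such a pair $x,y$.

Let $x_{d+1}$ be the largest coordinate, and take $r_i$ as in Lemma 2. For $i\le d$, restrict $s_i$ to $[x_i,x_i+\varepsilon r_i]$ if $x_i\ge1/\mu$, and to $[0,\varepsilon/(\mu\log n)]$ otherwise. These points form a subset of $\mathcal S_d$ with volume $\gg(\log n)^{-d}/w_\mu(x)$.

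On this set, each term of $\mathrm{KL}(s,y)=\sum_i\{s_i\log(s_i/y_i)-s_i+y_i\}$ is $O(1/\mu)$. For indices of the first kind and for $i=d+1$, we have $y_i\ge x_i/4$, and the term is at most $(s_i-y_i)^2/y_i\ll1/\mu$. For the other indices, it is at most $5s_i\log n+y_i\ll1/\mu$. The same bounds hold with $y=x$. Lemma 1(a) and (18) give $\kappa_m(s,x)\kappa_m(s,y)\gg w_\mu(x)^2$ on the set, and integration concludes. ∎

The fourth lemma shows that no nonuniform density has a bias of smaller order than $b$.

**Lemma 4.** *If $f\in L^2$, then $B(m)\to0$ as $m\to\infty$. Under A1, $B(m)\gg m^{-2}$ for $m\ge1$.*

*Proof.* Letting $a\to0$ with $ak=m$ in (C4) gives
$$\int_0^m\frac{x^ty^{m-t}}{\Gamma(t+1)\Gamma(m-t+1)}\,\mathrm dt\le\frac{(x+y)^m}{\Gamma(m+1)}.$$
Iterating, $\int\kappa_m(s,x)\,\mathrm ds\le\prod_{j=1}^d(1+j/m)$. Since $\int\kappa_m(s,x)\,\mathrm dx=1$, Schur's test gives $\|K_m\|\le e^{C/m}$.

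By the formula for Dirichlet moments, $K_m$ preserves the polynomials of degree at most $k$, for every $k$. On each of these spaces, $K_m=\mathrm{Id}+m^{-1}\mathcal L+O(m^{-2})$, where
$$\mathcal Lu=\frac1{2\varpi}\,\mathrm{div}\big[\varpi\{\mathrm{diag}(s)-ss^\top\}\nabla u\big],\qquad\varpi(s)=\prod_{i=1}^{d+1}s_i.$$
This is the bias operator of Ouimet and Tolosana-Delgado (2022, Theorem 1) in divergence form. The first claim follows by density of the polynomials.

The function $K_mf(s)$ is continuous in $(m,s)$. If $K_mf=f$, the maximum principle and the positivity of the kernel force $f$ to be constant. It therefore remains to exclude a sequence $m\to\infty$ along which $\|K_mf-f\|=o(1/m)$.

Along such a sequence, fix $t>0$ and let $j=\lfloor tm\rfloor$. The operators $K_m^j$ are uniformly bounded, and $K_m^jf\to f$ by telescoping. Also, $K_m^ju\to e^{t\mathcal L}u$ for each polynomial $u$. Integration by parts shows that, on polynomials, $\mathcal L$ is symmetric and nonpositive for the weight $\varpi$, and that its null space consists of the constants. Thus
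$$\langle K_m^jg,\varpi u\rangle\to\langle g,\varpi e^{t\mathcal L}u\rangle$$
for polynomials $g$ and, by uniform boundedness, for $g=f$. Hence $\langle f,\varpi u\rangle=\langle f,\varpi e^{t\mathcal L}u\rangle$. Letting $t\to\infty$ gives $\langle f,\varpi u\rangle=0$ whenever $\int\varpi u=0$. So $f$ is constant, contrary to A1. ∎

The next two lemmas concern an $l$-partition $I_1,\dots,I_N$.

**Lemma 5.** *Let $1<t\le2$ and $A\subset[N]$. If each $Y_a$ is centered and depends only on the observations in $I_a\cup I_{a+1}$, with $I_{N+1}=\emptyset$, then*
$$\mathsf E\min\Big\{1,\Big(\sum_{a\in A}Y_a\Big)^2\Big\}\ll\sum_{a\in A}\mathsf E|Y_a|^t+|A|\,\alpha(l).$$

*Proof.* It suffices to treat the sum $S$ over one residue class modulo $3$. For $|y|\le1$, we have $|1-\mathsf Ee^{\mathrm iyY_a}|\le2\mathsf E|Y_a|^t$. By (C2), $|1-\mathsf Ee^{\mathrm iyS}|\le2\sum_a\mathsf E|Y_a|^t+16|A|\alpha(l)$. Now use $\min(1,S^2)\ll\int_0^1(1-\cos yS)\,\mathrm dy$. ∎

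**Lemma 6.** *Let $\xi_a$ be $L^2$-valued and depend only on the observations in $I_a$, and write $\xi_A=\sum_{a\in A}\xi_a$. Suppose that, for a fixed $\varepsilon>0$ and some $\tau>0$,*
$$N\alpha(l)\ll n^{-\varepsilon},\qquad\mathsf E\min\{1,\langle u,\xi_A\rangle^2/\tau^2\}\ll n^{-\varepsilon}|A|/N$$
*for all unit vectors $u$ and intervals $A\subset[N]$. Then, w.h.p.,*
$$\Big|\sum_{|a-a'|\ge2}\langle\xi_a,\xi_{a'}\rangle\Big|\le n^{-\delta}\Big(\sum_a\|\xi_a\|^2+\tau^2\Big).$$

*Proof.* Consider the dyadic intervals of indices, intersected with $[N]$. Call two intervals of the same level *partners* if they are neither equal nor adjacent, while their parents are equal or adjacent. Each interval has at most three partners, and the products $A\times A'$ of partners partition $\{|a-a'|\ge2\}$. Let $F$ be the sum of $|\langle\xi_A,\xi_{A'}\rangle|$ over ordered pairs of partners. Put
$$c_{A,A'}=\Big\langle\frac{\xi_A}{\|\xi_A\|},\ \frac{\xi_{A'}}{\max(\|\xi_{A'}\|,\tau)}\Big\rangle,$$
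with $0/0=0$. Its square is the inner product of two tensor squares of norm at most $1$. Partners are separated by at least one block, so (C1) in $L^2\otimes L^2$, with $r=\infty$, gives
$$\mathsf Ec_{A,A'}^2\le\sup_{\|u\|=1}\mathsf E\min\{1,\langle u,\xi_{A'}\rangle^2/\tau^2\}+15\alpha(l).$$
Summing over partners yields $\mathsf E\sum c_{A,A'}^2\ll n^{-\varepsilon}\log n$. Hence $\sum c_{A,A'}^2\le n^{-\varepsilon/2}$ w.h.p.

Let $\Sigma^2$ be the sum of $\|\xi_A\|^2$ over all dyadic intervals. On the preceding event, the Cauchy–Schwarz inequality gives $F\ll n^{-\varepsilon/4}\,\Sigma(\Sigma+\tau)$. At each level, expanding the squares gives $\sum_A\|\xi_A\|^2\le3\sum_a\|\xi_a\|^2+F$. Consequently,
$$F\ll n^{-\varepsilon/4}(\log n)\Big(\sum_a\|\xi_a\|^2+\tau^2+F\Big).$$
For large $n$, the last term is absorbed into the left-hand side. ∎

The last lemma is the law of large numbers used in Theorem 1. The form $\sigma$ is defined in Section 5.2.

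**Lemma 7.** *Suppose that A1, A2 and A4 hold. Let $\phi$ be $\mu$-localized, let $\|u\|=1$, and put $D=\max(\mu^{d/2},n^{1/6})$ and $S_k=\sum_{i\le k}\{\phi(X_i)-\mathsf E\phi(X_0)\}$. Then, w.h.p., with constants independent of $\phi$, $u$ and $\mu$,*
$$\max_{n\le k\le2n}\Big\{\big|k^{-1}\|S_k\|^2-\sigma(\phi,\phi)\big|+k^{-1}\langle u,S_k\rangle^2\Big\}\le n^{-\delta}D.$$

*Proof.* Let $\gamma=1-1/r$. By Lemma 1(b), $\|\phi(x)\|^2\ll D\psi(x)$ and $\int\langle u,\phi(x)\rangle^2\,\mathrm dx\ll1$. Splitting according to whether $f(X_0)\le\sqrt D$, and using Hölder's inequality, gives
$$\mathsf E\langle u,\phi(X_0)\rangle^2\ll\sqrt D+D\,\mathsf P\{f(X_0)>\sqrt D\}^{\gamma}\ll D^{1-\gamma/2}.$$
By (C1), the covariance of $\langle u,\phi(X_i)\rangle$ at lag $j\ge1$ is therefore $O\{D\min(D^{-\gamma/2},j^{-\nu\gamma})\}$. Summing these covariances, and likewise the terms of $\sigma(\phi,\phi)$, gives
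$$\mathsf E\langle u,S_k\rangle^2\ll kD^{1-\delta},\qquad\mathsf E\|S_k\|^2=k\sigma(\phi,\phi)+O(Dk^{1-\delta}).\tag{19}$$

Choose $t\in(1,\min(r,2))$ with $\nu>tr/(r-t)$. Project onto a finite-dimensional subspace, apply (C3) to the inner product with an independent standard Gaussian vector, and average over that vector. Letting the dimension grow gives $\mathsf E\|S_k\|^{2t}\ll(kD)^t$. Since $t>1$, a dyadic decomposition of $[k]$ improves this to
$$\mathsf E\max_{j\le k}\|S_j\|^{2t}\ll(kD)^t.\tag{20}$$

First take $k=n$, and use an $l$-partition with $l\asymp n^{3/4}$. Write $\xi_a=\xi_a(\phi)$. Since $\nu>1$, we have $N\alpha(l)\ll n^{-1/2}$. The equal and adjacent blocks contribute
$$\sum_{|a-a'|\le1}\langle\xi_a,\xi_{a'}\rangle=\sum_{a<N}\|\xi_a+\xi_{a+1}\|^2-\sum_{1<a<N}\|\xi_a\|^2$$
to $\|S_n/n\|^2$. By (19), this has mean $\{\sigma(\phi,\phi)+O(Dn^{-\delta})\}/n$. By (20), each summand on the right has $t$th moment $O[\{D/(nN)\}^t]$. Lemma 5 shows that, w.h.p., both sums are within $n^{-\delta}D/n$ of their means. In the same way, $\sum_a\|\xi_a\|^2\ll D/n$ w.h.p.

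By (19), Lemma 6 applies with $\tau^2=D/n$. The distant blocks therefore contribute $O(n^{-\delta}D/n)$ w.h.p. Chebyshev's inequality and (19) control $\langle u,S_n\rangle$. This proves the bound for $k=n$, and the same argument applies to each fixed $k\in[n,2n]$.

For small $\varepsilon>0$, a union bound extends it to a grid in $[n,2n]$ with spacing of order $n^{1-\varepsilon}$. Let $k'$ be the last grid point not exceeding $k$. By (20),
$$\mathsf E\max_{n\le k\le2n}\|S_k-S_{k'}\|^{2t}\ll n^{\varepsilon(1-t)}(nD)^t.$$
So all these increments are at most $n^{-\delta}\sqrt{nD}$ w.h.p. Since $k/k'=1+O(n^{-\varepsilon})$ and $|\sigma(\phi,\phi)|\ll D$, the lemma follows. ∎
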